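# Linear-Size Graphs for Multi-vector Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval compares sets of vectors using measures such as the Chamfer distance, which is asymmetric and obeys only a weakened triangle inequality. Gollapudi et al. (2025) model such measures as $k$-quasimetrics. For $n$ points with doubling dimension $x$ and aspect ratio $\Delta$, they give a graph with $\tilde O(n(4\alpha)^x\log\Delta)$ edges that answers $(1+\epsilon)$-approximate queries in $\tilde O((4\alpha)^x\log\Delta)$ distance evaluations. Here $\alpha=\Theta(k(k+\beta)/\epsilon)$, and $\beta$ measures the asymmetry of the query.

We improve this theorem and show that the improved bound is nearly optimal:

- We build, in polynomial time, a graph with at most $15n$ edges that serves all values of $k$, $\beta$ and $\epsilon$. For any fixed $\delta>0$, a query succeeds with probability at least $3/4$ and takes $2^{O(x)}(k^{2(x+\delta)}\log n+\alpha^{x+\delta})$ evaluations, regardless of the aspect ratio.
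- We prove a black-box lower bound that a suitable choice of $\delta$ matches up to a factor $2^{O(x)}\,\mathrm{polylog}(\alpha)$.

## 1. Introduction

In nearest neighbor search, a dataset $P$ is preprocessed so that a point $p\in P$ nearly minimizing $D(q,p)$ can be found quickly for any query $q$. In multi-vector systems such as ColBERT (Khattab & Zaharia, 2020), queries and documents are sets of vectors, and $D$ is typically a Chamfer-type measure.

The failure of the metric axioms creates three difficulties:

- **No packing bound.** A covering assumption controls the points that are close to a given center. It does not control the number of centers to which a given point is close.
- **Unbounded aspect ratio.** The Chamfer distance from a document to any superset of it is zero.
- **Query-dependent asymmetry.** The ratio $\beta=D(a,q)/D(q,a)$, where $a$ is the nearest neighbor, is unknown when the index is built.

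The closest earlier results are the following:

- **Doubling metrics.** In a metric of doubling dimension $x$, query time $2^{O(x)}\log n+\epsilon^{-O(x)}$ is possible with space linear in $n$ (Har-Peled & Mendel, 2006; Cole & Gottlieb, 2006). Giliberti et al. (2026) obtain this time with a graph-based index of size $\epsilon^{-O(x)}n$. These results rely on symmetry.
- **Asymmetric spaces.** Gottlieb & Ozeri (2019) define one-sided doubling constants. They show that passing to a subset, or symmetrizing by taking the larger of the two distances, can raise the constant from $O(1)$ to $\Omega(n)$. They also show that unrestricted queries can require $\Omega(n)$ evaluations.
- **$\alpha$-reachable graphs (Gollapudi et al., 2025).** Extending Indyk & Xu (2023), this work gives the best guarantee we know of for $k$-quasimetrics. Its size and search time both contain the factor $(4\alpha)^x\log\Delta$, and $\alpha$ must be chosen before any query is seen.

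This leaves a natural question:

*Can linear size and search time free of the aspect ratio be achieved for $k$-quasimetrics, and what is the true cost of $k$ and $\beta$?*

**Our Results:** We answer the first part affirmatively and determine the cost up to lower-order factors. Let $\alpha=k(k+\beta)/\epsilon$.

1. **Upper Bound.** One graph with at most $15n$ edges supports search in $2^{O(x)}\delta^{-O(1)}(k^{2(x+\delta)}\log n+\alpha^{x+\delta})$ evaluations (Theorem 3.6). For fixed $\delta$, the term that grows with $n$ involves neither $\beta$ nor $\epsilon$. For the Chamfer distance, $k^2$ in that term improves to $k$. We also give a deterministic version with fewer than $2n$ edges.
2. **Lower Bound.** Every black-box algorithm for $k$-quasimetrics needs $\Omega\big(k^{2x}\log n/(x\log 2k)+\alpha^x\big)$ evaluations, whatever its space (Theorem 3.7).

These gains have two costs:

- **A different search rule.** Our edges carry labels, and the search is a pruned depth-first traversal. Some change is necessary, since graphs supporting plain greedy search from every start can need $\Omega(n\log\Delta)$ edges even in metrics (Lu & Tao, 2025).
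- **Larger constants.** Our factor $2^{O(x)}$ exceeds the earlier $4^x$. The improvement is asymptotic, and we report no experiments.

## 2. Preliminaries

Throughout, $|P|=n\ge2$ and logarithms are in base 2.

**Definition 2.1** (Chamfer distance). For finite nonempty sets $u,v$ in a space with metric $m$, let $D(u,v)=\sum_{y\in u}\min_{z\in v}m(y,z)$.

**Definition 2.2** ($k$-quasimetric; Gollapudi et al., 2025). For $k\ge 1$, a nonnegative function $D$ with $D(p,p)=0$ is a $k$-quasimetric if
$$D(u,w)\le D(u,v)+kD(v,w)\quad\text{for all }u,v,w.$$

As in their analysis, the inequality is required on $P\cup\{q\}$. By their Lemma 2.3, the Chamfer distance is a $k$-quasimetric on sets of at most $k$ vectors.

For a query $q$, write $f(p)=D(q,p)$. Let $a$ minimize $f$ over $P$, let $r=f(a)$, and let $\beta\ge0$ be any number with $D(a,q)\le\beta r$. Let $\rho(u,v)$ be the shortest-path distance from $u$ to $v$ in the complete digraph on $P$ with edge lengths $D$. Then $\rho\le D$, and $\rho$ satisfies the ordinary triangle inequality. For all $v\in P$,
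$$f(v)\le r+k\rho(a,v),\qquad D(a,v)\le\beta r+kf(v).\tag{1}$$
The first bound applies Definition 2.2 along a shortest path. The second applies it to the triple $a,q,v$.

Part of our search can be steered by a function other than $f$.

**Definition 2.3** (Guide). For $1\le\kappa\le k$, a function $\varphi:P\to[0,\infty)$ is a $\kappa$-guide if, for all $v\in P$,
$$\varphi(v)\le r+\kappa\rho(a,v),\qquad D(a,v)\le\beta r+k\varphi(v),\qquad f(v)\le (k/\kappa)\varphi(v).\tag{2}$$

**Lemma 2.4.** *The function $f$ is a $k$-guide. For the Chamfer distance on sets of at most $k$ vectors, $\varphi(v)=\max_{y\in q}\min_{z\in v}m(y,z)$ is a $1$-guide.*

*Proof.* The first claim is (1). The directed Hausdorff distance $D_\infty(u,v)=\max_{y\in u}\min_{z\in v}m(y,z)$ satisfies the triangle inequality, and $D_\infty\le D\le kD_\infty$. This gives the first and third bounds in (2). Each $y\in a$ satisfies $\min_{z\in v}m(y,z)\le\min_{z\in q}m(y,z)+\varphi(v)$, and summing over $y$ gives the second. □

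In both cases $\varphi(v)$ is obtained while computing $f(v)$, so we count the pair as one *evaluation*.

**Review of the earlier theorem.** Theorem 3.6 of Gollapudi et al. (2025) runs the greedy search of DiskANN (Jayaram Subramanya et al., 2019) on a graph of degree $O((4\alpha)^x\log\Delta\log n)$, for a preselected $\alpha>k^2$. Here $\Delta$ is the ratio of the largest to the smallest distance between distinct data points. The theorem gives the approximation factor
$$\frac{\alpha+\beta k}{\alpha-k^2}+\epsilon=1+\frac{k(k+\beta)}{\alpha-k^2}+\epsilon$$
in $\tilde O((4\alpha)^x\log\Delta)$ evaluations. The $\tilde O$ hides further logarithms, including logarithms of $n$ and $\Delta$.

## 3. Main Theoretical Results

This section defines the index and states its guarantees. The proofs are in Section 4. We use the dimension assumption of Gollapudi et al. (2025), with the direction of the balls made explicit.

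**Definition 3.1** (Doubling dimension). Let $B(v,R)=\{p\in P:D(p,v)\le R\}$. The doubling constant is the least integer $C\ge2$ such that every $B(v,R)$ is covered by at most $C$ balls $B(u,R/2)$ with $u\in B(v,R)$. The doubling dimension is $x=\log C$.

This is the direction that their convergence proof needs. Appendix B shows that no sublinear search is possible under the opposite convention.

**Lemma 3.2** (Iterated covering). *For every integer $i\ge0$, the ball $B(v,R)$ is covered by at most $C^i$ balls $B(u,R/2^i)$ whose centers satisfy $\rho(u,v)\le2R$.*

Fix an integer $h\ge3$, to be chosen later, and put
$$b=2^h,\qquad g=C^h+1,\qquad L_t=64\,t(t+1)\,g^{t+1}.$$

Our index is built on a tree of balls, as in classical branch-and-bound search (Fukunaga & Narendra, 1975). Without a packing bound, a point may be close to a great many nodes. However, a depth-first search pays only for those that come before the point's own leaf. The next definition counts exactly these.

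**Definition 3.3** (Ball tree, light point, shortcuts). A *ball tree* is an ordered rooted tree in which each non-root node $\nu$ has a center $c_\nu\in P$, a radius $R_\nu\ge0$, and a nonnegative integer *rank*. We require:

1. Leaves have distinct centers, radius $0$ and rank $0$.
2. The root has at most $g^2\log n$ children, and every other node has at most $g$.
3. If the leaf of $p$ is in the subtree of $\nu$, then $\rho(p,c_\nu)\le4R_\nu$.

A non-root node $\nu$ *$t$-distracts* $p$ if it precedes the leaf of $p$ in preorder and $D(p,c_\nu)<b^tR_\nu/2$. A point with a leaf is *light* if, for every integer $t\ge1$, at most $L_t\log n$ nodes $t$-distract it, and at most $(2t+1)L_t$ of these have rank less than $t$.

*Shortcuts* are random sets $Z_t(\mu)\subseteq P$ of size at most $15ht\,g^t$, one for each node $\mu$ and each $1\le t\le\mathrm{rank}(\mu)$. For every integer $|i|\le2ht$ and every $p\in B(c_\mu,2^iR_\mu)$, they must satisfy
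$$\Pr\big[\exists z\in Z_t(\mu):D(p,z)\le2^iR_\mu/b^t\big]\ge7/8.\tag{3}$$

Identify each node with its center and the root with an arbitrary start point. The tree edges and shortcuts then form a directed multigraph on $P$, with $O(1)$ words of labels per edge. Our search moves only along these edges.

**Lemma 3.4** (Approximation of the search). *Consider a ball tree with shortcuts, a $\kappa$-guide, and $\alpha\ge k^2$. Let $s,t$ be the least integers with $b^s\ge32k\kappa$ and $b^t\ge32\alpha$. There is a search making*
$$O\big(s^2g^{s+2}\log n+ht^4g^{t+2}\big)$$
*evaluations which, if $a$ is light, returns a $(1+k(k+\beta)/\alpha)$-approximate nearest neighbor with probability at least $7/8$. A variant without shortcuts makes $O(ht^3g^{t+2}\log n)$ evaluations and always succeeds when $a$ is light.*

The main work is to construct small trees in which most points are light.

**Lemma 3.5** (Size bound and construction). *In polynomial time one can construct $T=\lceil16\log n\rceil$ ball trees such that every point of $P$ is light in at least $7T/8$ of them. Each has fewer than $2n$ tree edges and at most $13n$ shortcut edges. Only the shortcuts use randomness.*

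The two lemmas give the main theorem.

**Theorem 3.6** (Final complexity). *Let $P$ have doubling dimension $x$, and let $\delta\in(0,1]$. From $\delta$ and the distances within $P$ alone, one can construct in polynomial time a graph-based index with at most $15n$ edges and the following guarantee.*

*Let $q$ be any fixed query such that $D$ is a $k$-quasimetric on $P\cup\{q\}$. Given $k$ and any $\alpha\ge k^2$, the search returns a*
$$\Big(1+\frac{k(k+\beta)}{\alpha}\Big)\text{-approximate nearest neighbor}$$
*with probability at least $3/4$ over the construction. The number of evaluations is at most*
$$2^{O(x)}\delta^{-O(1)}\big(k^{2(x+\delta)}\log n+\alpha^{x+\delta}\big).$$
*Moreover:*

1. *For the Chamfer distance on sets of at most $k$ vectors, $k^{2(x+\delta)}$ can be replaced by $k^{x+\delta}$.*
2. *A deterministic index with fewer than $2n$ edges achieves the same approximation for all such queries in $2^{O(x)}\delta^{-O(1)}\alpha^{x+\delta}\log^2n$ evaluations.*

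For $\epsilon\le1$, any $\alpha\ge k(k+\beta)/\epsilon$ gives a $(1+\epsilon)$-approximation. If $\alpha$ is known in advance, as in the earlier theorem, we may take $\delta=1/\log(2\alpha)$. The search cost becomes
$$2^{O(x)}\log^{O(1)}(2\alpha)\cdot\big(k^{2x}\log n+\alpha^x\big).\tag{4}$$
To compare this with bounds in terms of $\Delta$, note that Lemma 3.2 gives $\log n\le x\log(2\Delta)$, whereas $\Delta$ can be infinite.

Both terms of (4) are necessary. Call an algorithm *black-box* if it knows all distances within $P$ but learns about $q$ only by probing $D(q,p)$ or $D(p,q)$ for $p\in P$. This is the asymmetric version of the model of Krauthgamer & Lee (2005).

**Theorem 3.7** (Lower bound). *Let $2^x\ge2$ be an integer, $k,\beta\ge1$, $\epsilon\in(0,1)$, $\alpha=k(k+\beta)/\epsilon$ and $n\ge2(2\alpha)^x$. Suppose a randomized black-box algorithm finds a $(1+\epsilon)$-approximate nearest neighbor with probability at least $3/4$ on every instance with parameters $k,\beta$, at most $n$ points and doubling dimension at most $x$. Then its worst-case number of probes is*
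$$\Omega\Big(\frac{k^{2x}\log n}{x\log(2k)}+\alpha^x\Big).$$

This bound concerns general $k$-quasimetrics. It does not cover our Chamfer search, which also uses distances between individual vectors.

## 4. Theoretical Analysis

We analyze the search, then the construction, and then prove the two theorems.

### 4.1. Proof of Lemma 3.4

Call a node *high* if its rank is at least $t$, and *low* otherwise. To *visit* a node is to evaluate its center. To *expand* it is to visit its children recursively, in order.

**Algorithm 1** Search

1. Set $\tau=b^t$ and expand the root. Expand a visited high node $\nu$ if $\varphi(c_\nu)<8\kappa R_\nu$. Expand a visited low node $\nu$ if $f(c_\nu)<\tau R_\nu$.
2. Whenever more than $(2t+1)L_t$ low nodes have been expanded at the current value of $\tau$, halve $\tau$. Abort the traversal if $\tau<1$, or if more than $L_s\log n$ high nodes have been expanded.
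3. Let $F$ be the least value of $f$ seen. Among visited high nodes with radius in $[F/(16\alpha),\alpha F]$, if there are any, choose $\mu$ minimizing $\varphi(c_\mu)$ and evaluate all of $Z_t(\mu)$.
4. Return the best point evaluated.

An expansion is counted when it begins. The traversal uses at most $ht+1$ values of $\tau$, so the number of evaluations is at most
$$g^2\log n+g(L_s\log n+1)+g(ht+1)\big((2t+1)L_t+1\big)+15ht\,g^t.$$
This is within the stated bound.

For correctness, put $\epsilon=k(k+\beta)/\alpha$ and $\Lambda=(k+\beta)r$. Call a point $p$ *good* if
$$f(p)\le(1+\epsilon)r=r+k\Lambda/\alpha.$$
We first show that a traversal which finds no good point still finds a useful high node.

**Lemma 4.1** (Traversal lemma). *If $a$ is light and no visited center is good, then some visited high node $\nu$ satisfies*
$$R_\nu\le\Lambda,\qquad\varphi(c_\nu)\le2\Lambda/k,\qquad f(c_\nu)\le r+8kR_\nu.\tag{5}$$

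*Proof.* Let $\tau^*$ be the power of two in $[4k(1+1/\epsilon),\,8k(1+1/\epsilon))$. Since $k\le\alpha$ and $k/\epsilon\le\alpha$, we have $1\le\tau^*<16\alpha\le b^t$. Say that a non-root node is *on the path* if its subtree contains the leaf of $a$.

Consider a visited node with center $c$ and radius $R$. By assumption, $r<f(c)/(1+\epsilon)$. Two facts follow.

(i) If the node is on the path, then $f(c)\le r+4kR$ by (1). Hence $f(c)<4k(1+1/\epsilon)R\le\tau^*R$.

(ii) If $f(c)<\tau^*R$, then by (1),
$$D(a,c)\le\Big(\frac{\beta}{1+\epsilon}+k\Big)f(c)<8(\alpha+k^2)R\le b^tR/2.$$

Follow the traversal until it first declines to expand a node on the path, or aborts. One of these happens, because the leaf of $a$ cannot be expanded. Every node expanded in this period precedes that leaf in preorder.

By (ii), every low node expanded in this period while $\tau=\tau^*$ must $t$-distract $a$. Since $a$ is light, there are at most $(2t+1)L_t$ of them. Thus $\tau$ never falls below $\tau^*$ in this period, and two cases remain.

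*Case 1: a node on the path is not expanded.* By (i), it is high. Its center and radius satisfy $8\kappa R\le\varphi(c)\le r+4\kappa R$. So $R\le r\le\Lambda$ and $\varphi(c)\le2r\le2\Lambda/k$. Also $f(c)\le r+4kR$.

*Case 2: more than $L_s\log n$ high nodes are expanded.* One of them does not $s$-distract $a$. For this node,
$$16k\kappa R\le b^sR/2\le D(a,c)\le\beta r+k\varphi(c)<\beta r+8k\kappa R.$$
Hence $8k\kappa R\le\Lambda$. This gives $R\le\Lambda$ and $\varphi(c)<8\kappa R\le\Lambda/k$. Finally, $f(c)\le(k/\kappa)\varphi(c)<8kR$. □

*Proof of Lemma 3.4.* Suppose that $a$ is light and the traversal finds no good point. Take $\nu$ as in (5). Then
$$r+k\Lambda/\alpha<F\le f(c_\nu)\le\min\{r+8kR_\nu,\ 2\Lambda\},$$
where the bound $2\Lambda$ uses $f\le k\varphi$. Consequently,
$$\Lambda/\alpha<F\le2\Lambda\qquad\text{and}\qquad\Lambda/(8\alpha)<R_\nu\le\Lambda.$$
In particular, $\Lambda>0$ and $\nu$ is eligible in Step 3. The chosen node $\mu$ therefore satisfies $\varphi(c_\mu)\le2\Lambda/k$. By (2) and the eligibility of $\mu$,
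$$D(a,c_\mu)\le3\Lambda,\qquad \Lambda/(16\alpha^2)\le R_\mu\le2\alpha\Lambda.$$

Choose the integer $i$ with $3\Lambda\le2^iR_\mu<6\Lambda$. Then $1/\alpha\le2^i\le96\alpha^2\le b^{2t}$, so $|i|\le2ht$. Neither $\mu$ nor $i$ depends on the random shortcuts. By (3), with probability at least $7/8$ some $z\in Z_t(\mu)$ has $D(a,z)\le6\Lambda/b^t\le\Lambda/\alpha$. By (1), $z$ is good.

For the variant, treat all nodes as low, replace $(2t+1)L_t$ by $L_t\log n$ in Step 2, and omit Step 3. The cost is $O(ht^3g^{t+2}\log n)$. If $a$ is light and no visited center is good, the proof of Lemma 4.1 applies with this replacement and produces a high node, which is impossible. □

### 4.2. Proof of Lemma 3.5

We first build one tree for a weighted dataset. The construction repeatedly removes points from small balls that hold a prescribed number of remaining points. This idea comes from quorum clustering (Carmi et al., 2005). Here the balls are only locally smallest, which allows them to be nested in a tree. The ancestors of a node will then supply the missing packing bound.

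Give each $p\in P$ a positive integer weight $\omega(p)$, with total $N\le n^2$. Maintain a *pool* that initially contains $\omega(p)$ copies of each $p$. When the pool has at least $g^{j+1}$ copies, let $\mathrm{rad}_j(v)$ be the least $R\ge0$ such that $B(v,R)$ holds at least $g^{j+1}$ of them. Call $v$ *$j$-stable* if
$$\mathrm{rad}_j(u)\ge\mathrm{rad}_j(v)/2\quad\text{for every }u\in P\text{ with }\rho(u,v)\le4\,\mathrm{rad}_j(v).\tag{6}$$
Both notions refer to the current pool.

**Algorithm 2** Build$(j,v)$, for $j\ge1$

1. While $v$ is not $j$-stable, replace it by a point $u$ violating (6). Call the final point $c$. Create a node of level $j$ with center $c$ and radius $R=\mathrm{rad}_j(c)$.
2. Create $g$ children, one after another:
   - If $j=1$, remove from the pool a copy of some $p\in B(c,R)$, and make a leaf of level $0$ with center $p$.
   - If $j\ge2$, find $u$ with $\rho(u,c)\le2R$ and $\mathrm{rad}_{j-1}(u)\le R/b$, and call Build$(j-1,u)$.

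**Lemma 4.2** (Structure lemma). *If the pool has at least $g^{j+1}$ copies, Build$(j,v)$ completes and removes exactly $g^j$ of them. Every child of the new node has radius at most $R/b$. Every descendant has a center $c'$ with $\rho(c',c)\le4R$.*

*Proof.* Each move in Step 1 more than halves $\mathrm{rad}_j$. No point repeats, so there are fewer than $n$ moves. Summing their lengths gives, for the initial point $v$,
$$R\le\mathrm{rad}_j(v),\qquad\rho(c,v)\le8\,\mathrm{rad}_j(v).\tag{7}$$

We induct on $j$, the case $j=1$ being immediate. Let $j\ge2$. Before any given child is created, the call has removed fewer than $g^j$ copies. So $B(c,R)$ still holds at least $g^{j+1}-g^j=C^hg^j$ copies. By Lemma 3.2, some ball $B(u,R/b)$ with $\rho(u,c)\le2R$ holds at least $g^j$ copies. Thus the required $u$ exists and the recursive call is valid.

By (7), the child has radius at most $R/b$ and a center $c_1$ with $\rho(c_1,u)\le8R/b$. Every center $c'$ in its subtree therefore satisfies
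$$\rho(c',c)\le\rho(c',c_1)+\rho(c_1,u)+\rho(u,c)\le4R/b+8R/b+2R\le4R,$$
since $b\ge8$. Each of the $g$ children removes $g^{j-1}$ copies. □

The children of the root are created as follows. While the pool has at least $g^2$ copies, choose $j$ such that its size lies in $[g^{j+1},g^{j+2})$, and call Build$(j,v)$ from any $v$. Then turn the remaining copies into leaves.

Each level receives fewer than $g^2$ children of the root. Since $g\ge9$, there are at most $\max(1,\log_gN)\le\log n$ levels. Level $j$ has at most $N/g^j$ nodes, and nodes are created in preorder.

**Lemma 4.3** (Sparsity lemma). *Let $\nu$ have level $j\ge1$, and let $t\ge1$. When $\nu$ is created, the pool holds fewer than $g^{j+t+1}$ copies of points $p$ with $D(p,c_\nu)<b^tR_\nu/2$.*

*Proof.* Suppose $\nu$ has a non-root ancestor $\mu$ of level $j+t$. Lemma 4.2 gives $R_\mu\ge b^tR_\nu$ and $\rho(c_\nu,c_\mu)\le4R_\mu$. When $\mu$ was created, $c_\mu$ was stable, so
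$$\mathrm{rad}_{j+t}(c_\nu)\ge R_\mu/2\ge b^tR_\nu/2.$$
The claimed bound held at that time, and the pool has only shrunk since.

Otherwise, $\nu$ lies in the subtree of a child of the root whose level is at most $j+t-1$. When that child was created, the entire pool had fewer than $g^{j+t+1}$ copies. □

Now *prune* the tree. Keep only the first leaf of each point, delete nodes with no kept leaf below them, and splice out non-root nodes with one child. This preserves the preorder of the remaining nodes and increases no node's number of children. The result has $n$ leaves and fewer than $n$ non-root internal nodes, hence fewer than $2n$ edges.

Define the rank of a node of level $j$ to be the largest integer $t\ge1$ with $g^j\ge g^{2t}N/n$, or $0$ if there is none. The pruned tree is then a ball tree.

**Lemma 4.4** (Weight lemma). *The points that are not light have total weight at most $N/32$.*

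*Proof.* Fix $t$. If $\nu$ precedes the kept leaf of $p$, then all $\omega(p)$ copies of $p$ were in the pool when $\nu$ was created. By Lemma 4.3, an internal node of level $j$ therefore $t$-distracts points of total weight at most $g^{t+1}g^j$. Leaves distract no point.

On any one level, the sum of $g^j$ over the nodes is at most $N$. Over all internal nodes it is thus at most $N\log n$.

Over the internal nodes of rank less than $t$, the sum is at most $(2t+1)N$. Indeed, those with $g^j\le N/n$ contribute at most $N$, because there are fewer than $n$ of them. The others satisfy $N/n<g^j<g^{2t}N/n$, and so occupy at most $2t$ levels.

By Markov's inequality, each of the two lightness conditions for this $t$ fails on weight at most $N/(64t(t+1))$. Summing over both conditions and all $t\ge1$ gives $N/32$. □

*Proof of Lemma 3.5.* We use iterative reweighting, in the manner of Chazelle & Welzl (1989). Start with unit weights. In each of $T$ rounds, build a tree and double the weight of every point that is not light in it. By Lemma 4.4, the total weight never exceeds
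$$n(33/32)^T\le1.04\,n^{1.72}\le n^2.$$
If a point is not light in $\ell$ rounds, then $2^\ell\le n(33/32)^T$. Hence $\ell\le T/16+0.045\,T<T/8$.

Next we add shortcuts. Fix a node $\mu$, an integer $1\le t\le\mathrm{rank}(\mu)$ and an integer $|i|\le2ht$. By linear programming, find a probability distribution $\pi$ on $P$ such that
$$\pi\big(\{z:D(p,z)\le2^iR_\mu/b^t\}\big)\ge g^{-t}\quad\text{for all }p\in B(c_\mu,2^iR_\mu).$$
One exists, since Lemma 3.2 gives a cover with at most $C^{ht}\le g^t$ centers. Add $3g^t$ independent samples from $\pi$ to $Z_t(\mu)$. A given $p$ is missed with probability at most $e^{-3}<1/8$, which proves (3). Also $|Z_t(\mu)|\le3(4ht+1)g^t\le15ht\,g^t$.

Summing $N/g^j$ over the relevant levels shows that at most $2ng^{-2t}$ nodes have rank at least $t$. Since $g\ge2^h+1$ and $h\ge3$, the number of shortcut edges is at most
$$\sum_{t\ge1}2ng^{-2t}\cdot15ht\,g^t=30n\,\frac{hg}{(g-1)^2}\le30n\cdot\frac{27}{64}<13n.$$

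All steps take polynomial time, because $N\le n^2$ and only values of $t$ with $g^t\le n$ matter for lightness or shortcuts.

The value of $C$ need not be known. Doubling was used only to guarantee the point $u$ in Algorithm 2 and the feasibility of the linear programs, and both can be checked. We try the values $2,3,\dots$ and keep the first for which all checks pass. It is at most the true $C\le n$, and every argument above holds for it. □

### 4.3. Proof of Theorem 3.6

*Proof.* Let $h\ge3$ be the least integer with $C^h\ge2/\delta$. Then $h\le g\le3C^3/\delta$, and
$$g=b^x(1+C^{-h})\le b^xe^{\delta/2}\le b^{x+\delta/2}.$$
Store one tree from Lemma 3.5, chosen uniformly at random, with its shortcuts. It has at most $15n$ edges. The point $a$ is light in it with probability at least $7/8$. By Lemma 3.4, the search succeeds with probability at least $(7/8)^2>3/4$.

By the minimality of $s$ and $t$,
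$$g^{s-1}\le(32k\kappa)^{x+\delta/2},\qquad g^{t-1}\le(32\alpha)^{x+\delta/2}.$$
Also $s^2=O(\delta^{-2}(k\kappa)^{\delta/2})$ and $t^4=O(\delta^{-4}\alpha^{\delta/2})$. The cost in Lemma 3.4 is therefore
$$2^{O(x)}\delta^{-O(1)}\big((k\kappa)^{x+\delta}\log n+\alpha^{x+\delta}\big).$$
Lemma 2.4 supplies $\kappa=k$ in general and $\kappa=1$ for the Chamfer distance.

For the deterministic index, keep all $T$ trees without shortcuts. Retain the leaf of each point only in the first tree where it is light, and prune again. The retained points stay light. The trees now have $n$ leaves in total, and so fewer than $2n$ edges. Run the variant of Lemma 3.4 on each tree and return the best answer. The tree containing $a$ succeeds, and the total cost is
$$O(Tht^3g^{t+2}\log n)\le2^{O(x)}\delta^{-O(1)}\alpha^{x+\delta}\log^2n.\qquad\square$$

### 4.4. Proof of Theorem 3.7

Both terms of the lower bound reduce to an elementary guessing game.

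**Lemma 4.5** (Guessing lemma). *Let a secret word be uniform in $[\Sigma]^\ell$, where $\Sigma\ge2$ and $\ell\ge1$. A probe names a word and learns the length of its longest common prefix with the secret. Identifying the secret with probability at least $3/4$ requires at least $\ell\Sigma/26$ probes.*

*Proof.* Fix the coins of an algorithm making $Q$ probes. Let $\lambda_i$ be the largest of the first $i$ answers, with $\lambda_0=0$. If $\lambda_i>\lambda_{i-1}$, the $i$th answer is $\lambda_i$. Otherwise it is determined by the probe and the prefix already known. So the nondecreasing sequence $(\lambda_i)$ determines the output, and there are at most $\binom{Q+\ell}{\ell}$ possible outputs.

Put $\theta=3/(2\Sigma)\le3/4$. We have $\binom{Q+\ell}{\ell}\theta^\ell(1-\theta)^Q\le1$ and $1-\theta\ge e^{-2\theta}$. The success probability is thus at most
$$\binom{Q+\ell}{\ell}\Sigma^{-\ell}\le(2/3)^\ell e^{3Q/\Sigma}.$$
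For this to reach $3/4$, we need $3Q/\Sigma\ge\ell\ln(9/8)$. □

*Proof of Theorem 3.7.* Let $C=2^x$ and $Y=[C]^H$, with $H$ chosen below. For $y,z\in Y$, put $U(y,z)=2^{H-\mathrm{lcp}(y,z)}$, where $\mathrm{lcp}$ is the length of the longest common prefix. Then $U(y,y)=1$, $U(y,z)\ge2$ for $y\ne z$, and
$$U(y,w)\le\max\{U(y,z),U(z,w)\}.\tag{8}$$
It suffices to give a hard family for each term.

**The term $\alpha^x$.** Let $H=\lceil\log\alpha\rceil$ and $P=Y$, with $D=U$ on distinct points. Then $\alpha^x\le|P|\le(2\alpha)^x$. Every ball with more than one point consists of the words with a given prefix, and splits into $C$ balls of half the radius.

Choose $a\in P$ uniformly, and let $r=2^H/(k+\beta)<2k/\epsilon$. Set
$$D(q,a)=r,\qquad D(q,p)=r+2k\ \ (p\ne a),\qquad D(p,q)=\beta r\ \ (p\in P).$$
We check Definition 2.2 for distinct $u,v,w$. Triples in $P$ satisfy it by (8). For $u=q$ it holds because $D(v,w)\ge2$. For $w=q$ it holds because $D(u,q)=D(v,q)$. For $v=q$ it holds because $D(u,w)\le2^H=\beta r+kr$.

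Since $2k>\epsilon r$, the only valid answer is $a$. A probe at $p$ reveals only whether $p=a$. Lemma 4.5 with $\ell=1$ gives $\Omega(\alpha^x)$ probes.

**The term $k^{2x}\log n/(x\log2k)$.** Put
$$J=1+\lfloor\log k^2\rfloor,\qquad\Sigma=C^J,\qquad\ell=\lfloor\log_\Sigma(n/2)\rfloor,\qquad H=J\ell.$$
Then $k^{2x}<\Sigma\le(2k^2)^x$ and $\ell\ge1$. View each word of $Y$ as $\ell$ blocks of length $J$. Let $P$ consist of $Y$ and a twin $z'$ of each $z\in Y$, so that $|P|\le n$.

Choose the secret $y\in Y$ uniformly. If $w$ agrees with $y$ in exactly $\lambda$ leading blocks, put $\psi(w)=2^{J(\ell-\lambda)}/k$. This is a nondecreasing function of $U(y,w)$. Since $2^{J-1}\le k^2$,
$$U(y,w)/k\le\psi(w)\le kU(y,w).\tag{9}$$
With $r=1/(2k\beta)$, define for $z,w\in Y$
$$D(z,w)=U(z,w)\ \ (z\ne w),\qquad D(z',w)=U(z,w),$$
$$D(q,w)=\psi(w),\qquad D(q,y')=r,\qquad D(y',q)=\beta r.$$
All other distances between distinct points equal $2^H$, which is an upper bound on every listed distance. The distances within $P$ do not depend on $y$.

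Definition 2.2 needs checking only for distinct $u,v,w$ such that both $D(u,v)$ and $D(v,w)$ are listed. This forces $w\in Y$ and leaves four cases:

- If $v\in Y$ and $u\in P$, use (8).
- If $v\in Y$ and $u=q$, then (8) gives $U(y,w)\le U(y,v)$ or $U(y,w)\le U(v,w)$. Accordingly, $\psi(w)\le\psi(v)$ or $\psi(w)\le kD(v,w)$.
- If $v=y'$ and $u=q$, use the upper bound in (9).
- If $v=q$ and $u=y'$, use the lower bound in (9).

We next check the dimension. A ball of radius less than $2$ has at most two points. A ball of radius $R\ge2$ is either a singleton or consists of all words with a given prefix of length $H-i$, together with their twins, where $2\le2^i\le R$. In the latter case, take one word of $Y$ for each of the $C$ extensions of the prefix. The balls of radius $R/2$ around these words cover the ball. So the doubling dimension is at most $x$.

Every point other than $y'$ is at distance at least $1/k>(1+\epsilon)r$ from $q$, so the algorithm must identify $y$. A probe at $w$ or $w'$, in either direction, is determined by the number of leading blocks that $w$ shares with $y$. Lemma 4.5 gives $\ell\Sigma/26=\Omega\big(k^{2x}\log n/(x\log2k)\big)$ probes. □

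## 5. Conclusion

Nearest neighbor search in doubling $k$-quasimetrics admits a linear-size graph index with no dependence on the aspect ratio. Its randomized black-box complexity is $k^{2x}\log n+\alpha^x$, up to factors $2^{O(x)}\,\mathrm{polylog}(\alpha)$. Several questions remain:

- **Deterministic Search.** Can a deterministic linear-size index attain the additive bound (4)?
- **Construction Time.** Our construction uses all pairwise distances and linear programming. Can it be made subquadratic for the Chamfer distance?
- **Chamfer Structure.** Access to individual vectors improves the first term of our bound. We do not know whether it also improves the second.

## References

Carmi, P., Dolev, S., Har-Peled, S., Katz, M. J., and Segal, M. Geographic quorum system approximations. *Algorithmica*, 41(4):233–244, 2005.

Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.

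Cole, R. and Gottlieb, L.-A. Searching dynamic point sets in spaces with bounded doubling dimension. In *STOC*, 2006.

Fukunaga, K. and Narendra, P. M. A branch and bound algorithm for computing k-nearest neighbors. *IEEE Transactions on Computers*, C-24(7):750–753, 1975.

Giliberti, J., Har-Peled, S., Sauer, J., and Vakilian, A. Graph-based nearest-neighbor search without the spread. *arXiv:2602.06633*, 2026.

Gollapudi, S., Krishnaswamy, R., Landrum, B., Rao, N., Shiragur, K., Silwal, S., and Wardhan, H. α-reachable graphs for multi-vector nearest neighbor search. In *1st Workshop on Vector Databases at ICML*, 2025.

Gottlieb, L.-A. and Ozeri, S. Classification in asymmetric spaces via sample compression. *arXiv:1909.09969*, 2019.

Har-Peled, S. and Mendel, M. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35(5):1148–1184, 2006.

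Indyk, P. and Xu, H. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. In *NeurIPS*, 2023.

Jayaram Subramanya, S., Devvrit, Simhadri, H. V., Krishnaswamy, R., and Kadekodi, R. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. In *NeurIPS*, 2019.

Khattab, O. and Zaharia, M. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. In *SIGIR*, 2020.

Krauthgamer, R. and Lee, J. R. The black-box complexity of nearest-neighbor search. *Theoretical Computer Science*, 348(2–3):262–276, 2005.

Lu, S. and Tao, Y. Proximity graphs for similarity search: Fast construction, lower bounds, and Euclidean separation. *arXiv:2509.07732*, 2025.

## A. Proof of Lemma 3.2

*Proof.* Apply Definition 3.1 for $i$ rounds. In round $j=0,\dots,i-1$, each ball $B(u,R/2^j)$ is replaced by at most $C$ balls of half the radius, whose centers $u'$ satisfy $D(u',u)\le R/2^j$. This leaves at most $C^i$ balls. Each final center has a path to $v$ of length at most $\sum_{j\ge0}R/2^j=2R$. □

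## B. The Direction of the Balls

Definition 3.3 of Gollapudi et al. (2025) places the target in the second argument of $D$, while the proofs of their Lemmas 5.1 and 5.2 place it in the first. Our Definition 3.1 follows those proofs. The following example shows that doubling for the opposite balls $\{p:D(v,p)\le R\}$ would not suffice. It is close in spirit to the tree examples of Gottlieb & Ozeri (2019).

Let $P$ be the nodes of a complete binary tree. For $u\ne v$, set $D(u,v)=2^{-\mathrm{depth}(u)}$ if $v$ is a descendant of $u$, and $D(u,v)=1$ otherwise. Each opposite ball is a singleton or a full subtree. In the second case, it is covered by the balls of half the radius at the subtree's root and its two children. The doubling constant is thus at most $3$, and $\Delta\le n$.

Choose a leaf $a$ uniformly. Set $D(q,a)=1/3$, and let every other distance between $q$ and $P$, in either direction, be $1$. For distinct points, $D(u,v)$ and $D(v,w)$ are both below $1$ only when $u,v,w$ descend in the tree, and then $D(u,w)=D(u,v)$. So $k=1$ and $\beta=3$. A $2$-approximate search must find $a$, which takes $\Omega(n)$ probes by Lemma 4.5.
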